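# Exact Likelihood-Free Inference with a Non-Converging Encoder on Linear-Gaussian Discriminator Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Likelihood-Free Inference (ALFI) runs the Metropolis-Hastings algorithm on a surrogate likelihood that is trained at its own particles. Its convergence theorem assumes that the surrogate becomes exact, and it gives no rate. This paper shows that the assumption is unnecessary when the discriminator is frozen and its score is Gaussian, with a known constant variance and a mean that is linear in known features. After two explicit corrections, ALFI with any stable constant learning rate $\eta$ has a stationary law under which the particles are independent and follow the posterior given the score exactly. Let $\lambda$ be the largest squared norm of a batch feature matrix. For $\eta\lambda<1$, a minorized proposal and a start of bounded density, the error after $t$ iterations is $O(t^{-\gamma})$ for every $\gamma<2/(\eta\lambda)-1$, and this exponent is sharp. In contrast, on a two-cell example, a plug-in surrogate with a shared variance has worst-case error $\Omega(1/(N\log N))$ after $N$ simulations, however it is trained. With exact draws from the surrogate, we also prove a dimension-free variance bound. For partition features and cellwise constant test functions, its limit as $\eta\to0$ is locally minimax among algorithms whose inputs converge to the posterior.

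## 1 Introduction

A discriminator turns the output of a black-box generator into one number, so the likelihood of an observation can be modeled by a one-dimensional density. Kim et al. [1] build ALFI on this idea. An encoder predicts the shape parameters of the density, and a Markov chain explores the resulting surrogate posterior.

We call a sampler *particle-trained* if it shares three properties with ALFI. First, its acceptance ratio uses only the surrogate, so sampling steps cost no simulation. Second, it executes the generator only at the current particles. Third, it updates the encoder on these executions and then discards them. Such a sampler is a closed loop, in which the errors of the encoder decide where the encoder is corrected.

Theorem 2 of [1] handles the loop by assuming that the encoder converges to the true shape parameters. Gradient noise prevents this at a constant learning rate, so one expects biased particles. This paper constructs a particle-trained sampler with no stationary bias, for a frozen discriminator with a linear-Gaussian score of constant variance. The gradient step becomes a reversible move for an explicit joint law of the particles and the encoder. We determine the sharp convergence exponent of this sampler and bound its variance. Lower bounds then show what plug-in surrogates cannot achieve.

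## 2 Previous Research

Let $g(\theta,u)$ be a generator with a nuisance variable $u$ and an input $\theta$ in a compact set $\Theta\subset\mathbb R^d$, with prior $\pi$. Fix a discriminator $D$ and a monotone map $h$. The *score* is
$$Z_\theta=h\big(D(g(\theta,u))\big)-h\big(D(x_{obs})\big),$$
so the observation has score $0$. Algorithms see the generator only through scores, and distinct executions use independent nuisance variables. Except in Section 3.3, we use the following model.

**Assumption A.** $Z_\theta\sim\mathcal N(\varphi(\theta)^\top\beta,\sigma^2)$, where $\beta\in\mathbb R^K$ is unknown and $\sigma>0$ is known. The feature map $\varphi:\Theta\to\mathbb R^K$ is known, bounded and measurable, and $\int\varphi\varphi^\top d\pi\succ0$.

The target is the posterior given the score,
$$p_\beta(d\theta)=\mathcal Z^{-1}\,\mathcal N\big(0;\varphi(\theta)^\top\beta,\sigma^2\big)\,\pi(d\theta).$$
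It equals $p(\theta\mid x_{obs})$ whenever the likelihood identity of [1, Theorem 1] holds up to a constant, for instance when the score is sufficient. The features may be nonlinear, so the target may be multimodal.

**Refined Surrogates:** Local approximation MCMC [2, 3] refines its surrogate during sampling. Davis et al. [3] obtain mean squared error $O(\log^3T/T)$ after $T$ steps by driving the surrogate error to zero, without a parametric assumption. GPS-ABC [4] simulates until an acceptance decision is reliable. Delayed acceptance [5] is exact, but it evaluates the true likelihood before each move. A recent survey is [6]. The standard theory of adaptive MCMC [7] assumes diminishing adaptation and kernels that each preserve the target. Neither condition holds here.

**Pseudo-Marginal Methods:** An unbiased likelihood estimate gives an exact chain on an extended space [8]. For Gaussian statistics, the estimator of Ghurye and Olkin [9] gives exact synthetic likelihood [10], and the penalty method [11] is a related correction. These methods need no linear model, but they simulate at every proposal. Our joint law has the pseudo-marginal form, and we alternate between its two coordinates as in [12]. The new point is that the encoder weights can be the auxiliary variable, with a gradient step as their reversible update. We know of no earlier exactness theorem for a particle-trained sampler with a shared encoder and a constant learning rate.

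**Learning from One's Own Choices:** An underestimated option is rarely tried, so its estimate is rarely corrected. This is the *hot stove effect* of Denrell and March [13]. Denrell [14] computes long-run choice probabilities when each option has a separate estimate. Proposition 2(i) is a version of that calculation.

## 3 Preliminary: Problems of Plug-In Surrogates

### 3.1 Adversarial Likelihood-Free Inference

An iteration of ALFI moves $n$ particles by $m$ Metropolis-Hastings steps, executes the generator at each particle, and takes gradient steps on its two networks. The surrogate likelihood is a *plug-in*, namely the fitted Gaussian or beta density at the observed score. Theorem 2 of [1] states convergence to the posterior under a minorization condition, a smooth generator, a large $m$ and a consistent encoder. We identify two limits of the plug-in approach; see Appendix A for the proofs.

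### 3.2 One-Sided Bias Problem

The *two-cell generator* has the uniform prior on $\Theta=[0,1]$, cells $I_0=[0,\frac12]$ and $I_1=(\frac12,1]$, the single feature $\varphi=1_{I_1}$, and $\sigma=1$. We always use it with independent uniform proposals.

**Proposition 1 (*One-Sided Bias*).** *Consider any algorithm that executes the two-cell generator at $N\ge8$ adaptively chosen inputs. Suppose its final particle $\theta$ comes from a Metropolis-Hastings step, or an exact draw, for the surrogate likelihood $\mathcal N(0;\varphi(\theta)\hat\beta,\hat s^2)$. Here $\hat\beta$, $\hat s>0$ and the previous position are arbitrary randomized functions of the executions. Then, for a universal $c>0$,*
$$\sup_{|\beta|\le1}\|\mathrm{Law}(\theta)-p_\beta\|_{TV}\ge\frac{c}{N\log N}.$$

The bound covers every training rule, including those that know the true variance. At $\beta=0$, every estimation error lowers the weight of $I_1$, so the errors cannot cancel.

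### 3.3 Stale Estimate Problem

One may instead refit both shape parameters at each input. Let $\Theta=\{1,2\}$, with a uniform prior, uniform proposals and one particle. The uncentered discriminator output at input $j$ has density $p(\cdot;s_j)$ in the two-parameter Gaussian family or in the beta family. Its observed value $z_{obs}$ lies in the interior of the support.

The sampler stores surrogate likelihoods $w_1,w_2$. After $m\ge1$ sampling steps, it draws $k$ outputs at the current input. It then overwrites the weight of that input by $F(z_1,\dots,z_k)\in(0,\infty)$, where $F$ is a fixed measurable rule.

**Proposition 2 (*Stale Estimate*).** *Let $c(s)=\mathbb E_s[1/F]$.*

*(i) A stationary law exists if and only if $c(s_1),c(s_2)<\infty$. Its particle marginal is proportional to $1/c(s_j)$.*

*(ii) No rule $F$ makes this marginal equal to the posterior for all $s_1,s_2$ in a nonempty open set.*

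*(iii) If $k\ge2$ and $F$ is the maximum likelihood fit of the density at $z_{obs}$, there is no stationary law.*

By (i), this sampler is exact when the *reciprocal* of the surrogate is unbiased up to a constant. Part (ii) rules this out for the two-parameter families. The next section shows that exactness is possible when the variance is constant, even if all inputs and all particles share one encoder.

## 4 Reversible Adversarial Likelihood-Free Inference

For particles $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, let $\Phi$ be the $n\times K$ matrix with rows $\varphi(\theta_i)^\top$. For a learning rate $\eta>0$, define
$$\epsilon=\frac\eta2,\qquad H=\Phi^\top\Phi,\qquad M=I_K-\epsilon H,\qquad B=I_n-\epsilon\Phi\Phi^\top,$$
$$\lambda=\sup_{\boldsymbol\theta}\|H\|=n\sup_\theta|\varphi(\theta)|^2,\qquad \alpha=\frac{2}{\eta\lambda}-1 .$$
We assume $\eta\lambda<2$, the usual stability condition of gradient descent. Then $M$ and $B$ are positive definite. For encoder weights $\psi\in\mathbb R^K$, the surrogate likelihood of the whole batch is
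$$W(\boldsymbol\theta,\psi)=\mathcal N\big(0;\Phi\psi,\sigma^2B\big).\tag{1}$$
Let $q$ be a proposal kernel on $\Theta^n$ that is reversible for the product prior $\pi^n$.

> **Algorithm 1: Reversible ALFI (R-ALFI).** Repeat the following procedures.
>
> 1. *Sampling.* For $m$ steps, propose $\boldsymbol\theta'\sim q(\boldsymbol\theta,\cdot)$ and accept it with probability $\min\{1,W(\boldsymbol\theta',\psi)/W(\boldsymbol\theta,\psi)\}$.
> 2. *Evaluation.* Execute the generator once at each particle, obtaining scores $Z\in\mathbb R^n$.
> 3. *Learning.* Set $\psi\leftarrow\psi+\eta\,\Phi^\top(BZ-\Phi\psi)$.

We write $m=\infty$ for an exact draw from the law proportional to $W(\cdot,\psi)\pi^n$. Such a draw needs no simulation.

Replacing $B$ by the identity gives ALFI with a frozen discriminator, the true variance, and one gradient step on a linear encoder. The two occurrences of $B$ are the only corrections.

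### 4.1 Likelihood Estimation

**Theorem 1 (*Exactness*).** *Suppose Assumption A holds, $\eta\lambda<2$ and $1\le m\le\infty$. Let $G=\mathcal N(\beta,\epsilon\sigma^2I_K)$. Then*
$$\Pi(d\boldsymbol\theta,d\psi)=\mathcal Z^{-n}\,W(\boldsymbol\theta,\psi)\,\pi^n(d\boldsymbol\theta)\,G(d\psi)$$
*is a probability measure. Step 1 is reversible for $\Pi$, and so is the combination of steps 2 and 3. Under $\Pi$, the particles are independent with law $p_\beta$, and*
$$\psi\mid\boldsymbol\theta\ \sim\ \Pi_{\boldsymbol\theta}:=\mathcal N(M\beta,\epsilon\sigma^2M).$$

See Appendix B for the proofs of Theorem 1 and its corollaries. The encoder keeps a nondegenerate law, and the particles interact through both $\psi$ and $B$. These effects cancel exactly in the particle marginal. In the following case, the corrections reduce to a choice of the surrogate variance.

**Corollary 1 (*Plain ALFI*).** *In Theorem 1, let $n=1$ and $|\varphi|\equiv1$. In the variable $\tilde\psi=\psi/(1-\epsilon)$, R-ALFI is the plain gradient step*
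$$\tilde\psi\leftarrow\tilde\psi+\eta\,\varphi(\theta)\big(Z-\varphi(\theta)^\top\tilde\psi\big)$$
*with the plug-in surrogate $\mathcal N(0;\varphi(\theta)^\top\tilde\psi,s^2)$, where $s^2=2\sigma^2/(2-\eta)$. Under $\Pi$, the residual $Z-\varphi(\theta)^\top\tilde\psi$ of a fresh score has law $\mathcal N(0,s^2)$.*

**Remark.** The variance that makes this sampler exact is therefore the one that minimizes the expected encoder loss of [1] under $\Pi$. It is strictly larger than the true variance.

### 4.2 Acceptance Ratio

Only the acceptance ratio uses $\sigma$. The generator can supply this information through a slice variable [15]. Put $U(\boldsymbol\theta,\psi)=\psi^\top\Phi^\top B^{-1}\Phi\psi$.

**Corollary 2 (*Unknown Variance*).** *In Theorem 1, take $m<\infty$ and replace step 1 as follows. Draw three extra scores at $\theta_1$, let $V$ be their sum of squared deviations from their mean, and set $\ell=U(\boldsymbol\theta,\psi)+V$. For $m$ steps, accept a proposal $\boldsymbol\theta'\sim q(\boldsymbol\theta,\cdot)$ with probability*
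$$1\{U(\boldsymbol\theta',\psi)\le\ell\}\,\min\Big\{1,\sqrt{\det B(\boldsymbol\theta)/\det B(\boldsymbol\theta')}\Big\}.$$
*This algorithm does not use $\sigma$, and it leaves $\Pi$ invariant.*

The remaining upper bounds concern Algorithm 1 itself.

### 4.3 Convergence of the Joint Markov Chain

Let $X_t=(\boldsymbol\theta_t,\psi_t)$ be the state after $t$ iterations.

**Assumption B.** The proposal satisfies $q(\boldsymbol\theta,\cdot)\ge c_0\pi^n$ for some $c_0>0$. The law of $X_0$ has a bounded density $\rho$ with respect to $\Pi$.

Under a uniform prior, a Gaussian random walk that rejects exits from $\Theta^n$ satisfies the first condition. The *standard start* draws the particles from the prior and, independently, $\psi_0$ uniformly from a fixed cube. It satisfies the second condition, with $\|\rho\|_\infty$ bounded over bounded sets of $\beta$.

**Theorem 2 (*Sharp Convergence Exponent*).** *Let $\eta\lambda<1$ and $1\le m\le\infty$.*

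*(i) Under Assumptions A and B, for every $\gamma<\alpha$ and $t\ge1$,*
$$\|\mathrm{Law}(\boldsymbol\theta_t)-p_\beta^{\otimes n}\|_{TV}\le\|\mathrm{Law}(X_t)-\Pi\|_{TV}\le C\|\rho\|_\infty\,t^{-\gamma}.$$
*The constant depends on the model and on $n,\eta,\gamma,c_0$. It is independent of $m$ and bounded over bounded sets of $\beta$.*

*(ii) For the two-cell generator with $n=1$ and $\beta=0$, there is a start with $\rho\le2$ and a constant $c_\eta>0$ such that, for all even $t\ge2$,*
$$\|\mathrm{Law}(\theta_t)-p_\beta\|_{TV}\ge c_\eta\,t^{-\alpha}(\log t)^{-1/2}.$$

**Remark.** See Appendix C for the proof. One sampling step per iteration suffices, and a small learning rate gives an arbitrarily high polynomial order. The constant $C$ may be large, and we claim no useful bound on its dependence on $K$ or $\eta$.

### 4.4 Simulation Efficiency

Fix a bounded measurable function $f$ on $\Theta$. Put $\bar f=f-p_\beta f$ and $\zeta(\theta)=\varphi(\theta)^\top\beta/\sigma$. Let $\tilde f(\psi)$ be the mean of $\frac1n\sum_if(\theta_i)$ under the law proportional to $W(\cdot,\psi)\pi^n$. After $N=nT$ simulations, we estimate $p_\beta f$ by
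$$\hat f_N=\frac1T\sum_{t=1}^T\tilde f(\psi_t).$$
With $b=1/(n\alpha)$, define
$$V_\eta=\Big(1+\frac1\alpha\Big)\,\mathbb E_{p_\beta}\big[\bar f^2\,\Psi_b(\zeta)\big],\qquad \Psi_b(z)=\frac1b\left(\frac{e^{bz^2/(1-b)}}{\sqrt{1-b^2}}-1\right).$$
As $\eta\to0$, we have $V_\eta\to V_0:=\mathbb E_{p_\beta}[\bar f^2\zeta^2]$.

**Theorem 3 (*Dimension-Free Variance*).** *Suppose Assumption A holds, $\eta\lambda<1$ and $m=\infty$.*

*(i) If $X_0\sim\Pi$, then $\hat f_N$ is unbiased and $N\,\mathrm{Var}(\hat f_N)\le V_\eta$ for every $T$. The plain average of $f$ over the $N$ particles is also unbiased, with variance at most $(\mathrm{Var}_{p_\beta}f+V_\eta)/N$.*

*(ii) From the standard start, $N\,\mathbb E(\hat f_N-p_\beta f)^2\le V_\eta+o(1)$ as $T\to\infty$, uniformly over bounded sets of $\beta$.*

The formula for $V_\eta$ contains neither $d$, nor $K$, nor a condition number of the features. The next theorem applies to every algorithm whose simulation inputs converge to the posterior, which is the conclusion of [1, Theorem 2].

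**Theorem 4 (*Lower Bound*).** *Suppose Assumption A holds. Let an algorithm execute the generator at adaptively chosen inputs $\vartheta_1,\dots,\vartheta_N$ and return an estimate $\check f_N$. Assume that $\frac1N\sum_j\mathrm{Law}(\vartheta_j)\to p_{\beta'}$ in total variation whenever the true coefficient $\beta'$ lies in a neighborhood of $\beta$. Then*
$$\lim_{\delta\to0}\ \liminf_{N\to\infty}\ \sup_{|\beta'-\beta|\le\delta}N\,\mathbb E_{\beta'}\big(\check f_N-p_{\beta'}f\big)^2\ \ge\ \big\|\mathrm{Proj}(\bar f\zeta)\big\|^2_{L^2(p_\beta)},$$
*where $\mathrm{Proj}$ is the orthogonal projection onto the span of the features.*

**Remark.** See Appendix D for both proofs. The right side equals $V_0$ when $\bar f\zeta$ lies in the span. This holds if the features are the indicators of a partition and $f$ is constant on its cells. In that case, R-ALFI attains the optimal constant in the limit $\eta\to0$.

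## 5 Examples

### 5.1 Two-Cell Generator

Take $n=1$, $\eta=0.1$ and the standard start, so that $\alpha=19$. Uniformly over $|\beta|\le1$, the particle of R-ALFI has error $O(N^{-\gamma})$ for every $\gamma<19$. Every plug-in sampler in Proposition 1 has worst-case error at least $c/(N\log N)$. Hence no training rule can substitute for the input-dependent variance in (1) on this example.

### 5.2 Generators with Additive Gaussian Noise

Let $g(\theta,u)=\mu(\theta)+u$ with $u\sim\mathcal N(0,\sigma^2)$, and let $h\circ D$ be the identity. Suppose that $\mu$ and the constants lie in the span of the features. The generator $(\theta-0.5)^2+u$ of [1] is an example, with $\varphi=(1,\theta,\theta^2)$. Here $p_\beta$ is the full posterior.

Draw $x_{obs}$ from the prior predictive law and then $\theta$ from the posterior. Then $\zeta(\theta)=(\mu(\theta)-x_{obs})/\sigma$ is standard normal. For $b<1/3$, a Gaussian integral gives
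$$\mathbb E\,\Psi_b(\zeta)=\frac1b\Big(\big((1+b)(1-3b)\big)^{-1/2}-1\Big),$$
which increases in $b$ by (7) below. If $\eta\lambda\le0.2$, then $\alpha\ge9$ and $b\le1/9$. So for $0\le f\le1$, the average of $V_\eta$ over observations is at most $1.62$. At stationarity and with $m=\infty$, R-ALFI thus estimates any posterior probability without bias and with average variance at most $1.62/N$, whatever the dimension.

## 6 Conclusions

This paper makes three contributions. First, it proves a bias barrier for plug-in surrogates with a shared variance, and it shows that refitting a beta or two-parameter Gaussian surrogate on the current batch fails already with two inputs. Second, for a linear-Gaussian score of constant variance, it constructs a particle-trained sampler that is exact at a constant learning rate. Third, it gives the sharp convergence exponent of this sampler for $\eta\lambda<1$, together with upper and lower bounds on simulation efficiency. A jointly trained discriminator, a nonlinear encoder and misspecified features remain outside these results.

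## Broader Impact

Exact surrogate sampling may lower the cost of calibrating expensive simulators. The guarantee depends on Assumption A, which should be checked against simulated residuals. It also concerns the posterior given the score, so information that the discriminator discards is not recovered.

## Appendix A: Proofs for Plug-In Surrogates

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Proposition 1

The surrogate weight of $I_1$ never exceeds that of $I_0$, so a proposal in $I_0$ is always accepted. Given the past, the final particle therefore lies in $I_1$ with probability $\frac12-Y$, where $0\le Y\le\frac12$. The same holds for an exact draw. The posterior has
$$p_\beta(I_1)=\tfrac12-\Delta(\beta),\qquad \Delta(\beta)=\tfrac12\tanh(\beta^2/4).$$

Put $k=\log N\ge2$ and $\beta_1=(Nk)^{-1/2}$. Let $\tau\le1$ be the larger of the errors at $\beta=0$ and $\beta=\beta_1$. Then $\mathbb E_0Y\le\tau$ and $\mathbb E_{\beta_1}Y\ge\Delta(\beta_1)-\tau$.

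Let $\Lambda$ be the likelihood ratio of the transcript under $\beta_1$ against $0$. Conditioning on one execution at a time gives $\mathbb E_0\Lambda^k\le\exp(k(k-1)N\beta_1^2/2)$. By Hölder's inequality and $Y\le1$,
$$\mathbb E_{\beta_1}Y\le(\mathbb E_0Y)^{1-1/k}(\mathbb E_0\Lambda^k)^{1/k}\le\sqrt e\,\tau^{1-1/k}.$$
Hence $\Delta(\beta_1)\le3\tau^{1-1/k}$, that is, $\tau\ge(\Delta(\beta_1)/3)^{1+1/(k-1)}$. Since $\Delta(\beta_1)\ge c/(N\log N)$, the factor $(\Delta(\beta_1)/3)^{1/(k-1)}$ is bounded below by a universal constant. ∎

### A.2 Proof of Proposition 2

**(i)** Let $Q_j$ be the law of $F$ at input $j$, and define the $\sigma$-finite measure
$$\Xi(\{j\}\times dw)=w_j\,\frac{Q_1(dw_1)}{w_1}\,\frac{Q_2(dw_2)}{w_2}.$$
For fixed $w$, the mass of $j$ is proportional to $w_j$, so sampling preserves $\Xi$. For fixed $j$, the measure is a product in which $w_j$ has law $Q_j$, so overwriting preserves $\Xi$.

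From any state, the next two iterations can visit input 1 and then input 2, whatever weights are drawn. Thus the chain is irreducible with respect to $\delta_2\otimes Q_1\otimes Q_2$. An irreducible chain with an invariant probability is recurrent, and its $\sigma$-finite invariant measure is unique up to scale [16, Chapter 10]. A stationary law therefore exists exactly when $\Xi$ is finite. The masses of $j=1$ and $j=2$ under $\Xi$ are $c(s_2)$ and $c(s_1)$, which proves (i).

**(ii)** Write $p(z;s)=\exp(s\cdot t(z)-\kappa(s))$ in natural parameters, with $t(z)=(z,z^2)$ or $t(z)=(\log z,\log(1-z))$. Exactness forces $c(s)p(z_{obs};s)$ to equal a constant $C\in(0,\infty)$ on an open set. Multiplying by $e^{(k+1)\kappa(s)}$ gives
$$\int \frac{e^{s\cdot(t(z_{obs})+\sum_{i=1}^kt(z_i))}}{F(z_1,\dots,z_k)}\,dz_1\cdots dz_k=C\int e^{s\cdot\sum_{i=0}^kt(z_i)}\,dz_0\cdots dz_k.$$
Both sides are Laplace transforms of positive measures on $\mathbb R^2$. They are finite and equal on an open set, so the measures coincide.

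Fix an interior point $y\ne z_{obs}$. Let $\ell(z)=(z-y)^2$ in the Gaussian case, and $\ell(z)=y\log\frac yz+(1-y)\log\frac{1-y}{1-z}$ in the beta case. This function is affine in $t(z)$, nonnegative, and zero only at $y$. The sum of $\ell$ over the $k+1$ points is therefore a function of the summed statistic. Under the left measure, it is at least $\ell(z_{obs})>0$. The right measure charges smaller values, a contradiction.

**(iii)** For small $\delta$, all $k$ outputs lie within $\delta$ of $y$ with probability at least $c\delta^k$. The family contains a density that is at least $c/\delta$ on this window. One takes $\mathcal N(y,\delta^2)$ or, by Stirling's formula, $\mathrm{Beta}(y/\delta^2,(1-y)/\delta^2)$. The maximum likelihood fit is therefore at least $L=c/\delta$ at some sample point.

In the beta case, pass to the logit coordinate, which changes $F$ and $L$ by bounded factors. The fitted density is now log-concave in both cases. Integrating it from that sample point to the observed value gives
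$$1\ge cL\int_0^1(F/L)^x\,dx.$$
For large $L$, this forces $\log(L/F)\ge cL$. Hence $\mathbb E_s[1/F]\ge c\,\delta^{k+1}e^{c/\delta}$ for all small $\delta$. So $c(s)=\infty$, and (i) applies. ∎

## Appendix B: Proofs of Exactness

We use two standard facts about Hermite expansions [17]. Let $x,\xi$ be independent standard Gaussian vectors in $\mathbb R^K$. Each square-integrable function $u$ has symmetric coefficient tensors $u_k\in(\mathbb R^K)^{\otimes k}$, $k\ge0$, with the following properties.

- **(H1)** $\mathbb Eu(x)^2=\sum_k\|u_k\|^2/k!$, and $\mathbb Eu(x+y)=\sum_k\langle u_k,y^{\otimes k}\rangle/k!$ for every $y\in\mathbb R^K$.
- **(H2)** For a symmetric matrix $A$ with $\|A\|\le1$, the Markov operator of $x\mapsto Ax+(I-A^2)^{1/2}\xi$ sends $u_k$ to $A^{\otimes k}u_k$. It is thus self-adjoint, and it is positive semidefinite if $A\succeq0$. If $A$ is an orthogonal projection, it is the conditional expectation given $Ax$.

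### B.1 Proof of Theorem 1

Fix $\boldsymbol\theta$. Draw $\psi\sim G$ and $Y\mid\psi\sim\mathcal N(\Phi\psi,\sigma^2B)$. Since $B+\epsilon\Phi\Phi^\top=I_n$, we have $Y\sim\mathcal N(\Phi\beta,\sigma^2I_n)$. The density of $Y$ at $0$ gives
$$\int W(\boldsymbol\theta,\psi)\,G(d\psi)=\prod_{i=1}^n\mathcal N\big(0;\varphi(\theta_i)^\top\beta,\sigma^2\big).$$
So $\Pi$ is a probability measure with particle marginal $p_\beta^{\otimes n}$. Its conditional law of $\psi$ is the law of $\psi$ given $Y=0$. Since $\mathrm{Cov}(\psi,Y)=\epsilon\sigma^2\Phi^\top$, this Gaussian law has mean $\beta-\epsilon H\beta=M\beta$ and covariance $\epsilon\sigma^2I-\epsilon^2\sigma^2H=\epsilon\sigma^2M$.

Step 1 consists of Metropolis-Hastings steps for $\Pi(d\boldsymbol\theta\mid\psi)$, or an exact draw from it, so it is reversible.

For steps 2 and 3, write $Z=\Phi\beta+\sigma\xi'$ with $\xi'\sim\mathcal N(0,I_n)$, and put $A=I-\eta H$. Using $\Phi^\top B=M\Phi^\top$, the new weights satisfy
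$$\psi'-M\beta=A(\psi-M\beta)+\eta\sigma M\Phi^\top\xi'.$$
Whiten by $x=(\epsilon\sigma^2M)^{-1/2}(\psi-M\beta)$. The matrices $A,M,H$ commute, and the whitened noise has covariance
$$4\epsilon MH=4\epsilon H-4\epsilon^2H^2=I-A^2.$$
The update is therefore, in law,
$$x'=Ax+(I-A^2)^{1/2}\xi.\tag{2}$$
By (H2), it is reversible for $\Pi_{\boldsymbol\theta}$. ∎

### B.2 Proof of Corollary 1

Here $B=1-\epsilon$. Substituting $\psi=(1-\epsilon)\tilde\psi$ in step 3 and in (1) gives the stated update and, up to a constant factor, the stated surrogate with $s^2=\sigma^2/(1-\epsilon)$. By Theorem 1,
$$\varphi(\theta)^\top\tilde\psi\mid\theta\sim\mathcal N\Big(\varphi(\theta)^\top\beta,\frac{\epsilon\sigma^2}{1-\epsilon}\Big).$$
A fresh score is independent of $\tilde\psi$ given $\theta$. The residual is thus centered Gaussian with variance $\sigma^2+\epsilon\sigma^2/(1-\epsilon)=s^2$. ∎

### B.3 Proof of Corollary 2

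Whatever the state, $V\sim\sigma^2\chi_2^2$, which is exponential with mean $2\sigma^2$. Under $\Pi$ and given $\psi$, the pair $(\boldsymbol\theta,\ell)$ therefore has law proportional to
$$\det B(\boldsymbol\theta)^{-1/2}\,1\{U(\boldsymbol\theta,\psi)\le\ell\}\,e^{-\ell/2\sigma^2}\,\pi^n(d\boldsymbol\theta)\,d\ell.$$
The stated rule is the Metropolis-Hastings rule for $\boldsymbol\theta$ given $(\ell,\psi)$. It preserves this law, and hence it preserves $\Pi$. ∎

## Appendix C: Proof of Theorem 2

Rescale so that $\sigma=1$. Let $S$ be the kernel of one Metropolis-Hastings step, $S^\infty$ the exact draw, and $R$ the kernel of steps 2 and 3. One iteration has kernel $P=S^mR$, with adjoint $P^*=RS^m$. Unmarked norms, inner products and variances of functions refer to $L^2(\Pi)$. Since $\eta\lambda<1$, we have $\alpha>1$ and $0\preceq A\preceq I$ in (2).

The upper bound follows the weak Poincaré method for pseudo-marginal chains [18]. Hermite expansions were used for Gaussian Gibbs samplers in [19].

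### C.1 Upper Bound

It suffices to treat $1<\gamma<\alpha$. Put $r=2\gamma/(1+\gamma)\in(1,2)$ and $\nu=\pi^n\otimes G$. We have $(1-\epsilon\lambda)I\preceq B\preceq I$ and $\lambda/(1-\epsilon\lambda)=1/(\epsilon\alpha)$, so
$$w(\psi):=c\,e^{-|\psi|^2/(2\epsilon\alpha)}\le\frac{d\Pi}{d\nu}\le C.$$
Because $G$ has covariance $\epsilon I$ and $\gamma<\alpha$, the integral $\int w^{-\gamma}dG$ is finite. For any function $v$, Hölder's inequality gives
$$\|v\|_{L^r(\nu)}^2\le\Big(\int w^{-\gamma}dG\Big)^{1/\gamma}\int wv^2\,d\nu.\tag{3}$$

**Step 1: an inequality under $\nu$.** Let $2\delta>0$ be the least eigenvalue of $\int H\,d\pi^n$. Let $J=J(\boldsymbol\theta)$ be the orthogonal projection onto the eigenspaces of $H$ with eigenvalues below $\delta$. Then $H\preceq\delta I+\lambda(I-J)$, so $\int J\,d\pi^n\preceq(1-\delta/\lambda)I$.

Let $E_1$ and $E_2$ be the conditional expectations under $\nu$ given $\psi$ and given $(\boldsymbol\theta,J\psi)$, respectively. Take a $G$-centered function $u(\psi)$ and expand it in the variable $(\psi-\beta)/\sqrt\epsilon$. By (H2) and $J^{\otimes k}\preceq J\otimes I^{\otimes(k-1)}$,
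$$\|E_2u\|_{L^2(\nu)}^2=\sum_{k\ge1}\frac1{k!}\int\langle u_k,J^{\otimes k}u_k\rangle\,d\pi^n\le\Big(1-\frac\delta\lambda\Big)\|u\|_{L^2(\nu)}^2.$$

Put $\Gamma=E_2E_1$. The operator $\Gamma^j-\nu$ has norm at most $(1-\delta/\lambda)^{j/2}$ on $L^2(\nu)$ and at most $2$ on $L^1(\nu)$. By Riesz–Thorin interpolation, its norm on $L^r(\nu)$ is at most $\frac12$ for some $j$ that depends only on $r$ and $\delta/\lambda$. For any bounded $u(\boldsymbol\theta,\psi)$, with norms in $L^r(\nu)$,
$$\|u-\nu u\|_r\le2\|u-\Gamma^ju\|_r\le2j\big(\|u-E_1u\|_r+\|u-E_2u\|_r\big).$$
If $v_1$ is a function of $\psi$ and $v_2$ is a function of $(\boldsymbol\theta,J\psi)$, then $\|u-E_iu\|_r\le2\|u-v_i\|_r$. Hence
$$\|u-\nu u\|_r\le4j\big(\|u-v_1\|_r+\|u-v_2\|_r\big).\tag{4}$$

**Step 2: an inequality under $\Pi$.** Define
$$\mathcal D_S(u)=\|u\|^2-\|S^mu\|^2,\qquad\mathcal D_R(u)=\|u\|^2-\|Ru\|^2.$$
The acceptance rule and the minorization give $\frac{d\Pi}{d\nu}(\boldsymbol\theta,\psi)\,S_\psi(\boldsymbol\theta,\cdot)\ge c_0w(\psi)\pi^n$. With $v_1=E_1u$, for every $m$,
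$$\begin{aligned}\mathcal D_S(u)\ge\|u\|^2-\|Su\|^2&=\iint\big(u(\boldsymbol\theta',\psi)-Su(\boldsymbol\theta,\psi)\big)^2S_\psi(\boldsymbol\theta,d\boldsymbol\theta')\,d\Pi\\&\ge c_0\int w\,(u-v_1)^2\,d\nu.\end{aligned}$$

Let $v_2$ be the conditional expectation of $u$ under $\Pi$ given $(\boldsymbol\theta,J\psi)$. Since $J$ commutes with $M$, this is also the conditional expectation given $(\boldsymbol\theta,Jx)$. On the kernel of $J$, the eigenvalues of $A$ are at most $1-\eta\delta$. In a common eigenbasis, it follows that $I-(A^2)^{\otimes k}\succeq\eta\delta(I-J^{\otimes k})$. By (2) and (H2),
$$\mathcal D_R(u)\ge\eta\delta\,\|u-v_2\|^2\ge\eta\delta\int w\,(u-v_2)^2\,d\nu.$$

If $|u|\le1$, then $\mathrm{Var}(u)\le C\int(u-\nu u)^2d\nu\le C\|u-\nu u\|_r^r$. Combining this with (3), (4) and $2/r=1+1/\gamma$ yields
$$\mathrm{Var}(u)^{1+1/\gamma}\le C\big(\mathcal D_S(u)+\mathcal D_R(u)\big).\tag{5}$$

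**Step 3: iteration.** Apply (5) to $Ru$. Since $R$ is a self-adjoint contraction, $\mathcal D_R(Ru)\le\mathcal D_R(u)$. Also $\mathrm{Var}(Pu)\le\mathrm{Var}(Ru)$, and
$$\mathcal D_S(Ru)+\mathcal D_R(u)=\mathrm{Var}(u)-\mathrm{Var}(Pu).$$
The numbers $y_t=\mathrm{Var}(P^tu)\le1$ therefore satisfy $y_{t+1}^{1+1/\gamma}\le C(y_t-y_{t+1})$.

While these numbers are positive, $y_t^{-1/\gamma}$ increases by at least a constant at each step. If $y_{t+1}\le y_t/2$, the increase is at least $2^{1/\gamma}-1$. Otherwise, by convexity, it is at least $\gamma^{-1}y_t^{-1-1/\gamma}(y_t-y_{t+1})\ge c$. Exchanging the roles of $R$ and $S^m$ gives the same conclusion for $P^*$. Thus, for all bounded $u$,
$$\mathrm{Var}(P^tu)+\mathrm{Var}(P^{*t}u)\le C\|u\|_\infty^2(1+t)^{-\gamma}.\tag{6}$$
With $s=\lfloor t/2\rfloor$ and $|u|\le1$, the Cauchy–Schwarz inequality now gives
$$|\mathbb Eu(X_t)-\Pi u|=\big|\langle P^{*s}\rho-1,\ P^{t-s}u-\Pi u\rangle\big|\le C\|\rho\|_\infty t^{-\gamma}.$$
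The constants depend on $\beta$ only through $\mathcal Z$, $1/\mathcal Z$ and $\int w^{-\gamma}dG$. These are bounded over bounded sets of $\beta$. ∎

### C.2 Lower Bound

Here $p_0$ is uniform and $\alpha=(1-\epsilon)/\epsilon$. Let $u=1_{I_1}(\theta)-1_{I_0}(\theta)$ and start from $\rho=1+u$. Since $Ru=u$, we have $P^{*k}u=RP^ku$. For each fixed $\theta$, the operator $R$ is positive semidefinite, and it is the identity when $\theta\in I_0$. Hence
$$\mathbb Eu(X_{2k})=\langle u,P^{2k}u\rangle=\langle RP^ku,P^ku\rangle\ge\int_{\{\theta\in I_0\}}(P^ku)^2\,d\Pi.$$

The ratio of the surrogate weights of $I_1$ and $I_0$ is
$$\omega(\psi)=(1-\epsilon)^{-1/2}e^{-\psi^2/(2(1-\epsilon))}.$$
During step 1, the cell of the particle is a reversible two-state chain. So, for any $m$, step 1 leads from $I_0$ to $I_1$ with probability at most $\omega(\psi)$. The encoder does not change until this happens. Therefore $P^ku\le-\frac12$ whenever $\theta\in I_0$ and $\omega(\psi)\le1/(4k)$.

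Under $\Pi$ and given $\theta\in I_0$, we have $\psi\sim\mathcal N(0,\epsilon)$. The last condition reads $\psi^2\ge2(1-\epsilon)\log(4k/\sqrt{1-\epsilon})$. By the Gaussian tail estimate, it has probability at least $c\,k^{-\alpha}(\log2k)^{-1/2}$. Since $p_0u=0$, the claim follows. ∎

## Appendix D: Proofs for Simulation Efficiency

We keep $\sigma=1$ and the notation of Appendix C.

### D.1 Proof of Theorem 3

We use the variational approach of Kipnis and Varadhan [20]. The encoder is a Markov chain with operator $Q=S^\infty RS^\infty$ on functions of $\psi$. This operator is self-adjoint, and $0\preceq Q\preceq I$. Put $v=\tilde f-p_\beta f$. By Theorem 1, $v$ is the conditional expectation of $\frac1n\sum_i\bar f(\theta_i)$ given $\psi$. In particular $\Pi v=0$, which gives unbiasedness.

**Step 1: removing one particle.** Write $\varphi_i=\varphi(\theta_i)$ and $M_i=M+\epsilon\varphi_i\varphi_i^\top$. The law $\Pi_{-i}=\mathcal N(M_i\beta,\epsilon M_i)$ does not depend on $\theta_i$. The particles are independent and $p_\beta\bar f=0$, so every bounded $u(\psi)$ satisfies
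$$n\langle v,u\rangle=\sum_i\mathbb E\Big[\bar f(\theta_i)\big(\Pi_{\boldsymbol\theta}u-\Pi_{-i}u\big)\Big].$$

Fix $\boldsymbol\theta$. Comparing means and covariances shows that $\Pi_{-i}$ is the law of $\psi+\epsilon\varphi_iZ_i$, where $\psi\sim\Pi_{\boldsymbol\theta}$ and $Z_i\sim\mathcal N(\zeta(\theta_i),1)$ are independent. In the whitened variable $x$, the added term is $a_iZ_i$ with $a_i=\sqrt\epsilon\,M^{-1/2}\varphi_i$. These vectors satisfy
$$|a_i|^2\le\frac{\epsilon\lambda}{n(1-\epsilon\lambda)}=b<1,\qquad\sum_ia_ia_i^\top=\epsilon M^{-1}H\preceq\frac{1+1/\alpha}{2}\,(I-A).$$

Let $u_k$ be the Hermite tensors of $u$ in the variable $x$, and put $m_{i,k}=\mathbb EZ_i^k$. By (H1),
$$\Pi_{-i}u-\Pi_{\boldsymbol\theta}u=\sum_{k\ge1}\frac{m_{i,k}}{k!}\langle u_k,a_i^{\otimes k}\rangle.$$
To justify termwise integration, let $Z_i'$ be an independent copy of $Z_i$. The Cauchy–Schwarz inequality bounds the expected sum of absolute values by $\|u\|_\infty(\mathbb Ee^{b|Z_iZ_i'|})^{1/2}$, which is finite because $b<1$. A Gaussian integral also gives
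$$\sum_{k\ge1}\frac{b^{k-1}m_{i,k}^2}{k!}=\frac{\mathbb Ee^{bZ_iZ_i'}-1}{b}=\Psi_b\big(\zeta(\theta_i)\big).\tag{7}$$

**Step 2: comparison with the learning step.** Since $0\preceq A\preceq I$,
$$\sum_ib^{1-k}(a_ia_i^\top)^{\otimes k}\preceq\Big(\sum_ia_ia_i^\top\Big)\otimes I^{\otimes(k-1)}\preceq\frac{1+1/\alpha}{2}\big(I-A^{\otimes k}\big).$$
By (2) and (H2), averaging over $\boldsymbol\theta$ gives
$$\mathbb E\sum_i\sum_{k\ge1}\frac{b^{1-k}}{k!}\langle u_k,a_i^{\otimes k}\rangle^2\le\frac{1+1/\alpha}{2}\,\langle u,(I-Q)u\rangle.$$
Apply the Cauchy–Schwarz inequality jointly in $(\boldsymbol\theta,i,k)$ and use (7). This yields
$$\langle v,u\rangle^2\le\frac{V_\eta}{2n}\,\langle u,(I-Q)u\rangle.\tag{8}$$

**Step 3: summing covariances.** Take $u=\sum_{k<L}Q^kv$ in (8). Since $Q\succeq0$,
$$\langle u,(I-Q)u\rangle=\langle u,v-Q^Lv\rangle\le\langle u,v\rangle.$$
Letting $L\to\infty$ gives $\sum_{k\ge0}\langle v,Q^kv\rangle\le V_\eta/(2n)$, and all terms of this sum are nonnegative. At stationarity, therefore,
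$$T\,\mathrm{Var}(\hat f_N)\le2\sum_{k\ge0}\langle v,Q^kv\rangle\le\frac{V_\eta}{n}.$$
The batch mean $\frac1n\sum_if(\theta_i)$ has variance $\mathrm{Var}_{p_\beta}(f)/n$. It is fixed by $R$, so its covariance at lag $k\ge1$ is $\langle v,Q^{k-1}v\rangle$. Summing these covariances completes (i).

For (ii), choose $1<\gamma<\min(\alpha,2)$. The kernel $S^\infty$ does not depend on $q$, so (6) applies with $q=\pi^n$. For $s\le t$, the moment $\mathbb E[v(\psi_s)v(\psi_t)]$ differs from its stationary value by
$$\big|\langle P^{*s}\rho-1,\ v\,P^{t-s}v\rangle\big|\le C(1+s)^{-\gamma/2}(1+t-s)^{-\gamma/2}.$$
The sum over $s\le t\le T$ is $O(T^{2-\gamma})$. Its contribution to $N\,\mathbb E(\hat f_N-p_\beta f)^2$ is $O(T^{1-\gamma})=o(1)$, uniformly over bounded sets of $\beta$. ∎

### D.2 Proof of Theorem 4

Fix a unit vector $e\in\mathbb R^K$. Put $\beta_s=\beta+se$ and $\chi(s)=p_{\beta_s}f$. The function $\chi$ is smooth, and
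$$\chi'(0)=-\mathbb E_{p_\beta}\big[\bar f\,\zeta\,\varphi^\top e\big].$$
Given the internal randomness of the algorithm, the scores have the smooth density $\prod_j\mathcal N(z_j;\varphi(\vartheta_j)^\top\beta_s,1)$. Its logarithmic derivative in $s$ is a sum of martingale differences. The Fisher information is therefore
$$I_N(s)=\sum_j\mathbb E_{\beta_s}\big(\varphi(\vartheta_j)^\top e\big)^2.$$
By hypothesis, $I_N(s)/N$ converges boundedly to $\mathbb E_{p_{\beta_s}}(\varphi^\top e)^2$ for small $|s|$.

Take the prior $\varpi(s)=\delta^{-1}\cos^2(\pi s/2\delta)$ on $[-\delta,\delta]$. It vanishes at the endpoints and has finite information $I(\varpi)=\int\varpi'^2/\varpi$. For such a prior, the van Trees inequality [21] states that
$$\int\mathbb E_{\beta_s}\big(\check f_N-\chi(s)\big)^2\varpi(s)\,ds\ \ge\ \frac{\big(\int\chi'\varpi\big)^2}{I(\varpi)+\int I_N\varpi}.$$
Multiply by $N$, let $N\to\infty$, and then let $\delta\to0$. The quantity in Theorem 4 is thus at least
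$$\frac{\big(\mathbb E_{p_\beta}[\bar f\,\zeta\,\varphi^\top e]\big)^2}{\mathbb E_{p_\beta}(\varphi^\top e)^2}.$$
The supremum over $e$ equals $\|\mathrm{Proj}(\bar f\zeta)\|^2_{L^2(p_\beta)}$. ∎
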